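\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rp}{\mathcal{R}^{\mathrm{per}}_{n,m}}
\newcommand{\Ra}{\mathcal{R}^{\mathrm{ad}}_{n,m}}
\newcommand{\TV}{\mathrm{TV}}

\title{Estimating the distribution of delay and tardiness sensitivity from queue length counts: minimax rates and optimal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson number of customers time their arrivals to a single server so as to trade off waiting against tardiness. Each has her own cost ratio $\theta$, drawn from an unknown distribution. Their arrivals form a symmetric Nash equilibrium inside a known bounded window, and they do not all come at the opening. A manager who knows the mean service time counts the queue $m\ge2$ times on each of $n$ days. We show that the queue identifies the distribution of $\theta$, censored at the threshold above which customers come at the opening. We then find the minimax Wasserstein error for this censored distribution, with no smoothness assumption. If service is exponential and the counting times are the same every day, the error has order
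\[
n^{-1/3}+\frac{\log(m\log n)}{m\log n}.
\]
If the counting times may vary, even adaptively, it has order $n^{-1/3}+(nm)^{-1/4}$. A simple rotating schedule attains this rate, and does so for an unknown service distribution $H$ with $H(x)=O(x)$ at zero. Hence order $n^{1/3}$ counts a day are necessary and sufficient to match continuous observation. If customers may queue before the opening, the whole distribution is identified and the second rate is unchanged, but the first becomes $n^{-1/3}+1/m$.
\end{abstract}

\section{Introduction}

The people who use a clinic or a ticket office do not all value time in the same way. Some must be served early and will accept a long line. Others would rather come late and hardly wait. A manager who considers appointments, priorities or tolls needs to know how these attitudes are distributed, because the distribution determines who gains from the change. The attitudes cannot be observed, but the queue can be counted.

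We study a first-come first-served (FCFS) single server that opens at time zero every day. The daily number of customers is Poisson with mean $\lambda$. A customer who arrives at time $t$ and waits for $W$ pays $\alpha W+\beta(t+W)$. Her choice of $t$ depends only on her \emph{type} $\theta=\beta/(\alpha+\beta)$. Types are drawn independently from an unknown distribution $G$, and the customers play a symmetric Nash equilibrium. Our main model is the one \emph{without early birds}, in which nobody arrives before time zero and those who arrive at zero are ordered at random.

The manager counts the queue $m$ times on each of $n$ independent days. \citet{RW} introduced this problem for identical customers, exponential service and \emph{periodic} sampling, meaning that the same instants are used every day. They estimate the common $\theta$ at rate $n^{-1/2}$, and their simulations show that a few daily counts do almost as well as continuous observation. For non-Markovian systems they expect that the workload must be probed, since queue lengths no longer measure waiting times.

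We ask what the counts reveal about $G$, how accurately, and when they should be taken. The answers differ sharply from the homogeneous case. With exponential service and a fixed number of periodic counts, the identified part of $G$ can still be estimated consistently, but only at rate $\log\log n/\log n$. Two counts a day, moved from one day to the next, give rate $n^{-1/4}$, and continuous observation gives $n^{-1/3}$. The last two rates require neither exponential service nor probes.

\subsection{Literature review}

The stochastic arrival time game is due to \citet{GH}. Tardiness costs were added by \citet{Hav} and \citet{JS}; see \citet{HR} for a survey. Heterogeneous customers have mostly been studied in fluid models, where it is well known that they sort themselves by type and that the slope of the delay profile is the type of the arriving customer \citep{New,JJS,BBR}. We use the same principle for the stochastic queue. Structural models of departure time choice are confronted with data in \citet{Hall} and in a recent study based on observed arrival times \citep{EPJ}.

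Inference for queues is surveyed by \citet{ANT}. Preferences are estimated from joining decisions by \citet{IRM} and \citet{PR}. The closest work to ours is \citet{RW}, from which we take the observation model and the idea of using the equilibrium condition as an estimating equation. We know of no earlier risk bounds for estimating a type distribution in the arrival time game.

Several ideas come from other fields. Recovering private types from a first-order condition, at the optimal rate, is the programme of \citet{GPV} for auctions. The rate $n^{-1/3}$ is familiar from monotone density estimation \citep{Bir} and appears for auctions in \citet{LW}. \citet{CY} compare common and independent sampling designs for functional data, and find a phase transition in $m$. In their setting a fixed common design is inconsistent. In ours the queue remembers what happened between the counts. The rate $\log\log n/\log n$ is known from Poisson demixing \citep{Hen,RR}, and the use of Jackson's theorem to pass from moments to distances is standard; see, e.g., \citet{KV}. Our lower bounds need two paths whose iterated integrals agree up to a high order $K$. A known construction uses lattice paths of length $2^K$; see \citet{CT}. We use $O(K)$ smooth oscillations, in the spirit of the non-resonant sinusoids of control theory \citep{MS}.

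\subsection{Outline of the methods and contribution}

We first show that in equilibrium the expected workload is convex in time. Take the mean service time as the time unit. Then a customer who arrives at $t>0$ has type
\[
\vartheta(t)=b(t)-r(t),
\]
where $b(t)$ is the probability that the server is busy and $r(t)$ is the arrival rate. This holds for every service distribution, and both terms can be read from the queue length process. Customers whose type exceeds a threshold $\theta^*$ all arrive at time zero and cannot be told apart. The target of estimation is therefore the law $G^*$ of $\min\{\theta,\theta^*\}$. With early birds there is no such pooling and the target is $G$.

The table gives the order of the minimax Wasserstein risk for $n\ge3$ and $m\ge2$. We assume that the mean service time is known, $\lambda$ is bounded above and below, all arrivals fall in a known window, and not all fall at time zero. An unknown service distribution must satisfy $H(x)\le Bx$ for a constant $B$.

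\begin{center}\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{llcc}
\toprule
Early birds & Service & Periodic sampling & Best adaptive sampling\\
\midrule
no & exponential & $n^{-1/3}+\dfrac{\log(m\log n)}{m\log n}$ & $n^{-1/3}+(nm)^{-1/4}$\\
no & unknown & at most $n^{-1/3}+m^{-1}$ & $n^{-1/3}+(nm)^{-1/4}$\\
yes & exponential or unknown & $n^{-1/3}+m^{-1}$ & $n^{-1/3}+(nm)^{-1/4}$\\
\bottomrule
\end{tabular}
\end{center}

Every entry is a matching upper and lower bound, except the one marked ``at most''. That one is sharp when $m\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, and we do not determine it for smaller $m$.

Two arguments carry most of the weight. The first looks between consecutive counts. The probabilities that a queue of $1,2,3,\ldots$ customers has emptied by the next count are moments of a single function. The second derivative of that function determines the arrival rate in a Lipschitz way. The second argument shows that no method sees much more. We construct pairs of equilibria whose arrival rates oscillate $O(K)$ times in opposite phase on an interval, while their transition matrices across it agree to order $K$.

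Section~\ref{sec:pre} characterizes the equilibria and defines the risks. Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:asy} states and proves the main theorems. Section~\ref{sec:ext} treats early birds. An approximation lemma is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

Service times are independent, with distribution $H$ on $(0,\infty)$ and mean $1$. Types have distribution $G$ on $(0,1)$ and are independent of service times. A customer chooses her arrival time in $[0,\infty)$ knowing her type, but not her service time or the state of the queue. A symmetric strategy is thus a joint law of $(\theta,t)$ with first marginal $G$. Arrivals then form a Poisson process. Let $\Lambda(t)$ be the expected number of arrivals in $[0,t]$, and put $a=\Lambda(0)$.

Let $Q(t)$ be the number of customers in the system, $b(t)=\PP(Q(t)>0)$, and $v(t)$ the expected workload. All three are taken right-continuous. Conservation of work gives
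\begin{equation}\label{eq:work}
v(t)=\Lambda(t)-\int_0^t b(u)\,du .
\end{equation}
As the population is Poisson, a tagged customer sees the others arrive according to the same Poisson process. Ties are broken at random, so her expected wait is $w(t)=(v(t-)+v(t))/2$, with $v(0-)=0$. Her expected cost is $(\alpha+\beta)(w(t)+\theta t)$. The strategy is an \emph{equilibrium} if, for almost every pair $(\theta,t)$, the time $t$ minimizes $w(u)+\theta u$ over $u\ge0$. Like \citet{RW}, we consider only \emph{non-trivial} equilibria, those with $a<\lambda$.

Write $V(f)$ for the total variation of a function $f$, and define
\begin{equation}\label{eq:star}
\theta^*=\sup_{t>0}\frac{a/2-v(t)}{t}.
\end{equation}
By \eqref{eq:work}, $a/2-v(t)\le (a-v(t))/2\le t/2$, so $\theta^*\le1/2$.

\begin{proposition}\label{prop:eq}
\textup{(i)} In a non-trivial equilibrium $a>0$, and $v$ is convex and non-increasing. Let $-\vartheta$ be its right derivative. On $(0,\infty)$ the function $\Lambda$ has density $r=b-\vartheta$. We have $0\le r,\vartheta\le1$ and $V(r),V(b)\le 2+2\lambda$. Moreover,
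\begin{equation}\label{eq:ic}
\vartheta(t)>0\quad\text{and}\quad v(t)+t\vartheta(t)\le a/2\qquad\text{for $r(t)dt$-almost every }t.
\end{equation}
If $\nu$ is the image of the measure $r(t)dt$ under $\vartheta$, then
\begin{equation}\label{eq:G}
\lambda G=aG_0+\nu\quad\text{for some distribution $G_0$ on }[\theta^*,1).
\end{equation}
If $\Lambda(T)=\lambda$, the supremum in \eqref{eq:star} may be restricted to $t\le T$.

\textup{(ii)} Conversely, let $\Lambda$ consist of an atom $a\in(0,\lambda)$ at zero and a density $r$, with total mass $\lambda$. Suppose that $v$ is convex and \eqref{eq:ic} holds. Then $\Lambda$ arises in an equilibrium for every $G$ of the form \eqref{eq:G}.
\end{proposition}

\begin{proof}
(i) If $\Lambda$ had an atom at $t>0$, then $w(t-)<w(t)$ and every type would gain by arriving just before $t$. So $v$ is continuous, and $w=v$ on $(0,\infty)$.

Let $t>0$. If $t$ is in the support of $\Lambda$, there are optimal pairs $(\theta_k,t_k)$ with $t_k\to t$ and $\theta_k$ convergent. In the limit they give a supporting line of $v$ at $t$. If $t$ is outside the support, then $b$ is non-increasing near $t$, so $v$ is convex near $t$ by \eqref{eq:work}. Thus $v$ has a local supporting line at every $t>0$. If $v$ were not convex, its difference from some chord would have a positive maximum inside the chord's interval. At the rightmost maximizer, the local supporting line of this difference must be horizontal. The difference is then constant nearby, a contradiction. So $v$ is convex. It is bounded, hence non-increasing.

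By \eqref{eq:work}, $v$ is $1$-Lipschitz and $\Lambda$ has density $r=b-\vartheta$. Right-continuity gives $0\le\vartheta\le b\le1$ everywhere. For $s<t$ we have $b(t)-b(s)\le\Lambda(t)-\Lambda(s)$, so $V(b)\le1+2\lambda$. Since $\vartheta$ is monotone, $V(r)\le2+2\lambda$.

The function $v$ is differentiable off a countable set. Hence almost every customer who arrives at a time $t>0$ has type $\vartheta(t)$. Comparing her cost with $w(0)=a/2$ gives \eqref{eq:ic}, and so $a>0$. Time zero is optimal for type $\theta$ exactly when $\theta\ge\theta^*$, which gives \eqref{eq:G}. Finally, take $t_0\in(0,T]$ at which \eqref{eq:ic} holds, and put $\theta_0=(a/2-v(t_0))/t_0\ge\vartheta(t_0)$. For $t\ge t_0$, convexity gives $a/2-v(t)\le\theta_0t_0+\vartheta(t_0)(t-t_0)\le\theta_0t$.

(ii) Give type $\vartheta(t)$ to the arrivals at $t>0$, and types with law $G_0$ to the arrivals at zero. The former act optimally by convexity and \eqref{eq:ic}, and the latter by \eqref{eq:star}.
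\end{proof}

By \eqref{eq:ic}, $\nu$ is concentrated on $(0,\theta^*]$. So the law $G^*$ of $\min\{\theta,\theta^*\}$ satisfies
\begin{equation}\label{eq:Gstar}
\lambda G^*=a\,\delta_{\theta^*}+\nu .
\end{equation}
The law of the process $Q$ determines $\Lambda$ and $b$, and does not depend on $G_0$. Hence \eqref{eq:G} lists exactly the type distributions compatible with that law, and $G^*$ is the stochastically smallest of them. It has the same quantiles as $G$ below the level $1-a/\lambda$.

\begin{remark}
If all customers have the same type, then \eqref{eq:G} forces $\theta^*=\theta$, and $G^*=G$. For exponential service $v(t)=\E Q(t)$. So for general $G$, the two-point estimator of \citet{RW} at times $0<s<t$ converges to the time average of $\vartheta$ over $[s,t]$.
\end{remark}

Fix $B\ge1$ and $T\ge7$. Let $\cE$ be the class of all non-trivial equilibria, over all $(\lambda,H,G)$, such that
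\begin{equation}\label{eq:class}
1/B\le\lambda\le B,\qquad H(x)\le Bx\ \text{ for all }x>0,\qquad \Lambda(T)=\lambda .
\end{equation}
Let $\cE_{\exp}$ be the subclass with exponential service. The condition on $H$ limits the number of jobs that are too short to be seen. It allows deterministic service and every density bounded by $B$. By \eqref{eq:ic}, the last condition holds whenever all types are at least $\lambda/(2T)$. The restriction $T\ge7$ leaves room for the examples in the lower bounds. We do not need existence or uniqueness of the equilibrium for a given $G$: the upper bounds cover every equilibrium in the class, and the lower bounds use explicit ones.

The same equilibrium is played independently on each day. A \emph{periodic} scheme observes $Q$ at the same $m$ deterministic instants every day. An \emph{adaptive} scheme takes at most $m$ counts a day, in chronological order. Each instant may depend on all earlier counts, from that day or before, and on independent randomization. Let $d_W$ be the Wasserstein distance of order one. For a class $\mathcal C$ of equilibria, define
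\[
\Rp(\mathcal C)=\inf\ \sup_{\mathcal C}\ \E\, d_W(\hat G,G^*),
\]
where the infimum is over periodic schemes and estimators $\hat G$ based on $n$ days. Define $\Ra(\mathcal C)$ in the same way with adaptive schemes.

Throughout, $c$ and $C$ are positive constants that depend only on $B$ and $T$ and may change from line to line. Numbered constants stay fixed. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Estimation of $G^*$}\label{sec:est}

\subsection{Estimation from the arrival rate and the busy probability}

Suppose we have estimates $\hat a\ge0$ and $\hat r,\hat b:[0,T]\to[0,1]$. Since $a/2-v(t)=\int_0^t\vartheta-a/2$, we set
\[
\hat\vartheta=(\hat b-\hat r)^+,\qquad
\hat\theta^*=\sup_{0<t\le T}\frac1t\Big(\int_0^t\hat\vartheta(u)\,du-\frac{\hat a}2\Big)^+ .
\]
Let $\hat\nu$ be the image of $\hat r(t)dt$ under $\hat\vartheta$, and let $\hat\lambda=\hat a+\int_0^T\hat r$. Following \eqref{eq:Gstar}, define $\hat G$ by $\hat\lambda\hat G=\hat a\,\delta_{\hat\theta^*}+\hat\nu$, with $\hat G=\delta_0$ if $\hat\lambda=0$.

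\begin{lemma}\label{lem:plug}
On $\cE$ we have $d_W(\hat G,G^*)\le C\big(|\hat a-a|+\|\hat r-r\|_1+\|\hat b-b\|_1\big)$, with norms taken on $[0,T]$.
\end{lemma}

\begin{proof}
Put $a_0=\min\{a,\hat a\}$. By Proposition~\ref{prop:eq}, $\theta^*$ is given by the formula for $\hat\theta^*$ with the hats removed. In both formulas the positive part vanishes for $t<a_0/2$. Hence $a_0|\hat\theta^*-\theta^*|\le2\|\hat\vartheta-\vartheta\|_1+|\hat a-a|$. For a $1$-Lipschitz $f:[0,1]\to[-1,1]$ it follows that
\[
\Big|\hat\lambda\int f\,d\hat G-\lambda\int f\,dG^*\Big|\le 2|\hat a-a|+3\|\hat\vartheta-\vartheta\|_1+\|\hat r-r\|_1 .
\]
Taking $f=1$ gives the same bound for $|\hat\lambda-\lambda|$. So $\lambda\, d_W(\hat G,G^*)$ is at most twice the right side. Finally, $|\hat\vartheta-\vartheta|\le|\hat b-b|+|\hat r-r|$.
\end{proof}

\subsection{The pair estimator}

Choose $0=s_0<\dots<s_J=T$ with cell lengths $\ell_j=s_j-s_{j-1}\le2T/J$. Suppose that, for each cell, both endpoints are counted on at least $N$ days fixed in advance. Among these days, let $\hat p_j$ be the fraction with $Q(s_j)>Q(s_{j-1})$. On $[s_{j-1},s_j)$ put $\hat r=\min\{1,\hat p_j/\ell_j\}$, and let $\hat b$ be the fraction of these days with $Q(s_{j-1})>0$. Let $\hat a$ be the average of the observed values of $Q(0)$. We call the resulting $\hat G$ the \emph{pair estimator}. It does not use $H$.

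The \emph{rotating scheme} uses $J=\lceil\min\{n^{1/3},(nm)^{1/4}\}\rceil$ equal cells. On each day it counts the endpoints of the next $\min\{\lfloor m/2\rfloor,J\}$ cells in cyclic order.

\subsection{The emptying estimator}

The second estimator is for exponential service and the periodic instants $t_i=i\Delta$, where $0\le i<m$ and $\Delta=T/(m-1)$. Let $\mathcal F$ be the set of functions $[0,T]\to[0,1]$ with total variation at most $2+2B$. For the queue with arrival rate $\tilde r\in\mathcal F$, write
\[
\sigma_{ik}(\tilde r)=\PP\big(Q(t_i)=0\mid Q(t_{i-1})=k\big),\qquad 1\le i<m,\quad k\ge1 .
\]
Let $\hat\sigma_{ik}$ be the corresponding empirical frequency, with $0/0=0$. For an integer $K$, choose $\hat r\in\mathcal F$ that minimizes
\[
\max_{1\le i<m,\ 1\le k\le K}|\sigma_{ik}(\tilde r)-\hat\sigma_{ik}|
\]
over $\tilde r$ to within $n^{-1/2}$. Each $\sigma_{ik}$ is continuous in $L^1$, so the choice can be made measurably from a countable dense subset of $\mathcal F$. Let $\hat a$ be the average of $Q(0)$. Let $\hat b$ be the busy probability of the queue with a Poisson$(\hat a)$ initial state and arrival rate $\hat r$. We call the resulting $\hat G$ the \emph{emptying estimator}.

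\section{Asymptotic analysis}\label{sec:asy}

The two main theorems follow. Their upper bounds are proved in Sections~\ref{sec:pair} and~\ref{sec:empty}, and their lower bounds in Sections~\ref{sec:family} and~\ref{sec:lower}.

\begin{theorem}[Periodic sampling]\label{thm:per}
For all $n\ge3$ and $m\ge2$,
\[
\Rp(\cE_{\exp})\asymp n^{-1/3}+\frac{\log(m\log n)}{m\log n},
\qquad
\Rp(\cE)\le C\big(n^{-1/3}+m^{-1}\big).
\]
Equally spaced instants attain both upper bounds.
\end{theorem}

\begin{theorem}[Optimal sampling]\label{thm:ad}
For all $n\ge3$ and $m\ge2$,
\[
\Ra(\cE)\asymp\Ra(\cE_{\exp})\asymp n^{-1/3}+(nm)^{-1/4}.
\]
The pair estimator with the rotating scheme attains this rate. If the whole path of $Q$ is observed every day, the minimax risk over either class is of order $n^{-1/3}$.
\end{theorem}

We write
\[
L=\frac{\log n}{\log(m\log n)},
\]
so that the first rate in Theorem~\ref{thm:per} is $n^{-1/3}+1/(mL)$.

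\subsection{Risk of the pair estimator}\label{sec:pair}

\begin{proposition}\label{prop:pair}
On $\cE$, the pair estimator satisfies $\E\,d_W(\hat G,G^*)\le C\big(1/J+\sqrt{J/N}\big)$.
\end{proposition}

\begin{proof}
Let $p_j=\PP(Q(s_j)>Q(s_{j-1}))$ and $\Lambda_j=\Lambda(s_j)-\Lambda(s_{j-1})\le\ell_j$. An increase requires an arrival, so $p_j\le\Lambda_j$. Conversely, there is an increase if $(s_{j-1},s_j]$ contains an arrival and no departure. It contains an arrival with probability at least $\Lambda_j-\Lambda_j^2$.

A departure can be of two kinds. A customer who arrives in the cell can leave in it only if her service time is at most $\ell_j$. Such a customer exists with probability at most $B\ell_j\Lambda_j$. Next, let $d_j$ be the probability that some customer present at $s_{j-1}$ leaves in the cell. Under FCFS this event is independent of the arrivals after $s_{j-1}$. Each customer leaves once, so $\sum_jd_j\le\lambda$. Therefore
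\[
\sum_j|p_j-\Lambda_j|\le\sum_j\Lambda_j(\Lambda_j+B\ell_j+d_j)\le C/J .
\]
Also $\sum_j\E|\hat p_j-p_j|\le\sum_j\sqrt{\Lambda_j/N}\le\sqrt{\lambda J/N}$. Replacing $r$ by its cell averages costs at most $2TV(r)/J$ in $L^1$, and truncation at $1$ can only reduce the error. Hence $\E\|\hat r-r\|_1\le C(1/J+\sqrt{J/N})$. Likewise $\E\|\hat b-b\|_1\le2TV(b)/J+TN^{-1/2}$ and $\E|\hat a-a|\le\sqrt{\lambda/N}$. Apply Lemma~\ref{lem:plug}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:ad}]
In the rotating scheme $J\le n$. With $k=\min\{\lfloor m/2\rfloor,J\}$ we may take $N=\lfloor nk/J\rfloor\ge nk/(2J)$. Then
\[
\frac JN\le\frac{2J}{n}+\frac{6J^2}{nm}\le\frac{C}{J^2}.
\]
So the risk is at most $C/J$. Under continuous observation, use this scheme with $m=n$.
\end{proof}

Now consider $m$ equally spaced periodic instants. Merge the $m-1$ intervals as evenly as possible into $J=\min\{m-1,\lceil n^{1/3}\rceil\}$ cells, and take $N=n$. Proposition~\ref{prop:pair} gives
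\begin{equation}\label{eq:perpair}
\sup_{\cE}\E\,d_W(\hat G,G^*)\le C\big(n^{-1/3}+m^{-1}\big),
\end{equation}
which is the second assertion of Theorem~\ref{thm:per}.

\subsection{Risk of the emptying estimator}\label{sec:empty}

Service is exponential in the rest of Section~\ref{sec:asy}. On bounded functions on $\{0,1,\ldots\}$, with the supremum norm, define
\[
(Af)(j)=f(j+1)-f(j),\qquad (Df)(j)=f((j-1)^+)-f(j).
\]
Both operators have norm $2$. The queue has generator $r(t)A+D$, and we write $P(s,t)$ for its transition matrix. A direct computation gives
\begin{equation}\label{eq:comm}
((DA-AD)f)(j)=\mathbf 1_{\{j=0\}}\,(f(1)-f(0)).
\end{equation}
We will use the standard coupling under which two Poisson processes with rates $r$ and $\tilde r$ differ on an interval with probability at most the integral of $|r-\tilde r|$ over it.

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:approx}
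There are absolute constants $C$ and $K_0\ge2$ with the following property. Let $K\ge K_0$. Let $f\in C^1[0,1]$, with $f'$ absolutely continuous and $V(f'')<\infty$. If $|\int_0^1x^kf(x)\,dx|\le\eta$ for $0\le k<K$, then
\[
\|f\|_\infty+\|f'\|_1+\|f''\|_1\le C\,V(f'')/K+C^K\eta .
\]
\end{lemma}

It implies that $K$ emptying probabilities per interval resolve the arrival rate on a scale $K$ times finer than the sampling grid.

\begin{proposition}\label{prop:stab}
Let $r,\tilde r\in\mathcal F$ and $K\ge K_0$. Put $\delta=\max_{i<m,\,k\le K}|\sigma_{ik}(r)-\sigma_{ik}(\tilde r)|$. Then
\[
\|r-\tilde r\|_1\le\frac{C}{mK}+(CmK)^{2K}\delta .
\]
\end{proposition}

\begin{proof}
Fix $i$ and shift $[t_{i-1},t_i]$ to $[0,\Delta]$. Until the last line, norms and variations refer to this interval. A tilde marks quantities computed from $\tilde r$.

\emph{Step 1: the emptying probabilities are moments.}
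Let $R(s)=\int_0^sr$, and let $p(s)$ be the Poisson$(R(s))$ distribution, written as a row vector. Let $h(s)$ be the column vector with entries $h_j(s)=\PP(Q(\Delta)=0\mid Q(s)=j)$. Put $\psi(s)=p(s)h(s)$.

If the interval starts with $k\ge1$ customers, the last of them leaves at a Gamma$(k,1)$ time that is independent of the new arrivals. Given that this time is $s\le\Delta$, the queue at $s$ consists of exactly the new arrivals, so it has law $p(s)$. Hence
\begin{equation}\label{eq:mom}
\sigma_{ik}(r)=\int_0^\Delta\frac{s^{k-1}e^{-s}}{(k-1)!}\,\psi(s)\,ds .
\end{equation}

\emph{Step 2: $\psi$ determines $r$ stably.}
Almost everywhere, $p'=r\,pA$ and $h'=-(rA+D)h$. So $\psi'=-pDh$. Differentiating again and using \eqref{eq:comm},
\begin{equation}\label{eq:psi}
\psi''=\gamma-\kappa r,\qquad\text{where}\quad \gamma=pD^2h,\quad \kappa=e^{-R}\,(h_0-h_1).
\end{equation}
Run two queues from states $0$ and $1$ at time $s$, with the same arrivals and the same potential service completions. They stay ordered. If no event occurs in $(s,\Delta]$, only the first is empty at time $\Delta$. Thus $h_0(s)-h_1(s)\ge e^{-(R(\Delta)-R(s))-(\Delta-s)}$, and so $\kappa\ge e^{-2T}$.

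Put $d=\psi-\tilde\psi$ and $\chi(s)=\int_s^\Delta|r-\tilde r|$. Since $\psi(\Delta)=e^{-R(\Delta)}$, we have
\[
|R(s)-\tilde R(s)|\le e^T|d(\Delta)|+\chi(s).
\]
By coupling, $\|p(s)-\tilde p(s)\|_{\ell^1}\le2|R(s)-\tilde R(s)|$ and $\|h(s)-\tilde h(s)\|_\infty\le\chi(s)$. It follows that $|\gamma-\tilde\gamma|+|\kappa-\tilde\kappa|\le C(|d(\Delta)|+\chi)$. Subtracting the two versions of \eqref{eq:psi} and dividing by $\kappa$ gives
\[
-\chi'=|r-\tilde r|\le C\big(|d''|+|d(\Delta)|+\chi\big).
\]
As $\chi(\Delta)=0$, Gronwall's inequality yields
\begin{equation}\label{eq:gron}
\|r-\tilde r\|_1\le C\big(\|d''\|_1+|d(\Delta)|\big).
\end{equation}

\emph{Step 3: from moments to $\psi''$.}
Let $g(s)=e^{-s}d(s)$. The functions $\psi,\psi',\gamma,\kappa$ are bounded by $C$ and are $C$-Lipschitz. So \eqref{eq:psi} gives $V(g'')\le C(V(r)+V(\tilde r)+\Delta)$. Put $f(x)=g(\Delta x)$ for $0\le x\le1$. By \eqref{eq:mom} and $1/\Delta\le m$,
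\[
\Big|\int_0^1x^kf(x)\,dx\Big|\le k!\,\Delta^{-k-1}\delta\le(mK)^K\delta,\qquad 0\le k<K .
\]
We have $\|f\|_\infty=\|g\|_\infty$, $\|f'\|_1=\|g'\|_1$, $\|f''\|_1=\Delta\|g''\|_1$ and $V(f'')=\Delta^2V(g'')$. Since $\Delta\le T$, Lemma~\ref{lem:approx} gives
\[
\|g\|_\infty+\|g'\|_1+\|g''\|_1\le\frac{C\Delta}{K}\big(V(r)+V(\tilde r)+\Delta\big)+m\,(CmK)^K\delta .
\]
Because $d=e^sg$, the right side of \eqref{eq:gron} is at most $C$ times the left side here. Summing over the $m-1$ intervals proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound for $\cE_{\exp}$ in Theorem~\ref{thm:per}]
The true rate $r$ lies in $\mathcal F$ by Proposition~\ref{prop:eq}. The system is busy at time $T$ if some customer comes and the first service lasts longer than $T$. Since $v$ is non-increasing,
\[
a=v(0)\ge v(T)=\E Q(T)\ge(1-e^{-\lambda})e^{-T}\ge c .
\]
Now consider the event that $k$ customers arrive at zero, none arrives later, and the first service lasts longer than $T$. It shows that
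\[
y:=\PP(Q(t_{i-1})=k)\ge e^{-\lambda-T}a^k/k!\ge(CK)^{-K},\qquad 1\le k\le K .
\]
Let $x=y\,\sigma_{ik}(r)$, and let $\hat x,\hat y$ be the empirical versions of $x,y$. Then $\hat x=\hat y\hat\sigma_{ik}$, so $y|\hat\sigma_{ik}-\sigma_{ik}(r)|\le|\hat x-x|+|\hat y-y|$. The right side has mean at most $n^{-1/2}$. Therefore
\[
\E\max_{i,k}|\hat\sigma_{ik}-\sigma_{ik}(r)|\le mK(CK)^Kn^{-1/2}.
\]
By the choice of $\hat r$, the quantity $\max_{i,k}|\sigma_{ik}(\hat r)-\sigma_{ik}(r)|$ is at most twice this maximum plus $n^{-1/2}$. By coupling, $\|\hat b-b\|_\infty\le|\hat a-a|+\|\hat r-r\|_1$. Also $\E|\hat a-a|\le\sqrt{\lambda/n}$. So for $K\ge K_0$, Proposition~\ref{prop:stab} and Lemma~\ref{lem:plug} give
\begin{equation}\label{eq:bv}
\E\,d_W(\hat G,G^*)\le\frac{C}{mK}+(C_1mK)^{4K}n^{-1/2},
\end{equation}
with $C_1\ge1$.

Take $K=\lfloor c_1L\rfloor$ for a small constant $c_1\le\log2$, and suppose first that $K\ge K_0$. Since $m\log n>2$, we have $K\le\log n$, and hence $\log(C_1mK)\le C\log(m\log n)$ with $C$ independent of $c_1$. For $c_1$ small enough this gives $(C_1mK)^{5K}\le n^{1/2}$. The right side of \eqref{eq:bv} is then at most $C/(mK)\le C/(mL)$. If instead $K<K_0$, then $L\le K_0/c_1$, and the pair estimator attains the required rate by \eqref{eq:perpair}.
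\end{proof}

\subsection{Equilibria that are hard to distinguish}\label{sec:family}

Take $\lambda=1$ and $\rho=e^{-8}/8$. Let $\Lambda_0$ have an atom $a=1-\rho/2$ at zero, density $\rho(7-t)$ on $[6,7]$, and no other mass. For integers $J,K\ge1$, put $M=4K+1$ and $\ell=1/(2J)$. Split $[6,6.5]$ into $J$ cells of length $\ell$, with midpoints $\tau_j$. Define
\[
\Phi(x)=(1-x^2)^2\sin(M\arccos x),\qquad
\epsilon_j(t)=\frac{\rho}{64}\Big(\frac{\ell}{M}\Big)^2\Phi\Big(\frac{2(t-\tau_j)}{\ell}\Big)
\]
on cell $j$, and $\epsilon_j=0$ elsewhere. With $x=\cos\phi$ and $0\le\phi\le\pi$, we have $\Phi(x)=\sin^4\phi\,\sin M\phi$ and
\begin{align*}
\Phi'(x)&=-4\sin^2\phi\cos\phi\,\sin M\phi-M\sin^3\phi\,\cos M\phi,\\
\Phi''(x)&=\big(8\cos^2\phi-(4+M^2)\sin^2\phi\big)\sin M\phi+7M\sin\phi\cos\phi\,\cos M\phi .
\end{align*}
So $\Phi$ and $\Phi'$ vanish at $\pm1$, $|\Phi'|\le5M$ and $|\Phi''|\le16M^2$. Evaluating $\Phi$ at the points $\phi=k\pi/(2M)$ shows that $V(\Phi)\ge cM$. Hence
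\begin{equation}\label{eq:bump}
|\epsilon_j|\le\Big(\frac{\ell}{M}\Big)^2,\qquad |\epsilon_j'|\le\frac{\rho\ell}{4M},\qquad|\epsilon_j''|\le\rho,\qquad\|\epsilon_j'\|_1\ge\frac{c\,\ell^2}{M}.
\end{equation}
For $\omega\in\{-1,1\}^J$ put $\Lambda_\omega=\Lambda_0+\sum_j\omega_j\epsilon_j$. A subscript $\omega$ marks the associated quantities, and $d_H$ is the Hamming distance.

\begin{lemma}\label{lem:sep}
Each $\Lambda_\omega$ arises in an equilibrium in $\cE_{\exp}$. There is $c_0>0$ such that, if $\ell/M\le c_0$, then for all $\omega,\omega'$,
\[
d_W(G^*_\omega,G^*_{\omega'})\ge c\,\ell^2M^{-1}d_H(\omega,\omega').
\]
\end{lemma}

\begin{proof}
On $[6,7]$ we have $0\le r_\omega\le2\rho$, $|r_\omega'|\le2\rho$ and $\PP(Q(t)=1)\ge ae^{-1}e^{-7}\ge4\rho$. The forward equation then gives
\[
\vartheta_\omega'=r_\omega\,\PP(Q(t)=0)-\PP(Q(t)=1)-r'_\omega\le0
\]
almost everywhere on this interval. Outside it, $\vartheta_\omega=b_\omega$ is positive and non-increasing. Also $\vartheta_\omega$ jumps down at $6$ and is continuous at $7$. So $\vartheta_\omega$ is positive and non-increasing on $[0,\infty)$, and $v_\omega$ is convex.

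By convexity, $v_\omega(t)+t\vartheta_\omega(t)$ is non-increasing. Let $X$ be the work that arrives at time zero. For $t\ge6$,
\[
v_\omega(t)+t\vartheta_\omega(t)\le\E(X-6)^++6\,\PP(X>6)\le\frac{\E X^2}{6}=\frac{2a+a^2}{6}\le\frac a2 .
\]
Thus Proposition~\ref{prop:eq}(ii) applies.

For the second claim, note that $\|\Lambda_\omega-\Lambda_{\omega'}\|_\infty\le2(\ell/M)^2$ and
\[
P_\omega(0,t)-P_{\omega'}(0,t)=\int_0^t(r_\omega-r_{\omega'})(u)\,P_\omega(0,u)AP_{\omega'}(u,t)\,du .
\]
The operator factor is bounded and Lipschitz in $u$, with absolute constants. Integration by parts gives $|b_\omega-b_{\omega'}|\le C(\ell/M)^2$ on $[0,7]$.

Let $y_\omega(x)$ be the $(1-x)$-quantile of $G^*_\omega$. Then $y_\omega(\Lambda_\omega(t))=\vartheta_\omega(t)$ for $6<t<7$, and $d_W(G^*_\omega,G^*_{\omega'})=\int_0^1|y_\omega-y_{\omega'}|$. Every $\Lambda_\omega$ maps a cell $I$ onto the same interval $\Lambda_0(I)$. On $I$ we have $r_\omega\ge\rho/4$ and $|\vartheta_\omega'|\le C$, so every $y_\omega$ is $C$-Lipschitz inside $\Lambda_0(I)$. If $I$ is cell $j$ and $\omega_j\ne\omega_j'$, then
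\begin{align*}
\int_{\Lambda_0(I)}|y_\omega-y_{\omega'}|
&=\int_I\big|\vartheta_\omega(t)-y_{\omega'}(\Lambda_\omega(t))\big|\,r_\omega(t)\,dt\\
&\ge\frac\rho4\int_I\Big(|\vartheta_\omega-\vartheta_{\omega'}|-\frac{C\ell^2}{M^2}\Big)dt
\ \ge\ \frac\rho4\Big(2\|\epsilon_j'\|_1-\frac{C\ell^3}{M^2}\Big).
\end{align*}
By \eqref{eq:bump}, this is at least $c\ell^2/M$ when $\ell/M$ is small. Sum over such cells.
\end{proof}

The next lemma explains the choice of $\Phi$. The sign of a perturbation is almost invisible from the endpoints of its cell. The cancellation includes the terms that are nonlinear in the perturbation.

\begin{lemma}\label{lem:hide}
Let $P_+$ and $P_-$ be the transition matrices across cell $j$ for $\omega_j=1$ and $\omega_j=-1$. Then $\|P_+-P_-\|\le(C\ell/K)^{K+1}$.
\end{lemma}

\begin{proof}
Let $r_\pm$ be the two rates on the cell. Let $P_\pm(z)$ be the value at the right endpoint of the solution of $P'=zP\,(r_\pm A+D)$, started from the identity $\mathrm{Id}$ at the left endpoint. These are entire functions of $z$, and $P_\pm(1)=P_\pm$. Their coefficients of $z^k$ have norm at most $(4\ell)^k/k!$. So it suffices to show that
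\begin{equation}\label{eq:agree}
P_-(z)=P_+(z)+O(z^{K+1}).
\end{equation}

We join the two arrival curves into one closed loop and then vary its phase. Put $t(\phi)=\tau_j+(\ell/2)\cos\phi$. For $\xi\in\mathbb R$, define the $2\pi$-periodic operator function
\[
\Gamma_\xi(\phi)=t(\phi)D+\Big[\Lambda_0(t(\phi))+\frac{\rho}{64}\Big(\frac{\ell}{M}\Big)^2\sin^4\phi\,\cos(M\phi-\xi)\Big]A .
\]
Let $Y_\xi(\phi_0,\phi)$ solve $\partial_\phi Y=zY\,\Gamma_\xi'(\phi)$ with $Y_\xi(\phi_0,\phi_0)=\mathrm{Id}$.

Take $\xi=\pi/2$. As $\phi$ runs over $[-\pi,0]$, the loop traverses the curve $tD+(\Lambda_0-\epsilon_j)(t)A$ forwards. As $\phi$ runs over $[0,\pi]$, it traverses $tD+(\Lambda_0+\epsilon_j)(t)A$ backwards. For $\xi=0$ the function $\Gamma_0$ is even, so $Y_0(0,\phi)=Y_0(0,-\phi)$. Hence
\begin{equation}\label{eq:loops}
Y_{\pi/2}(-\pi,\pi)=P_-(z)P_+(z)^{-1},\qquad Y_0(-\pi,\pi)=\mathrm{Id}.
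\end{equation}

The coefficient of $z^k$ in $Y_\xi(\phi_0,\phi_0+2\pi)$ is
\[
Z_k(\xi,\phi_0)=\int_{0<u_1<\dots<u_k<2\pi}\Gamma_\xi'(\phi_0+u_1)\cdots\Gamma_\xi'(\phi_0+u_k)\,du .
\]
We show by induction that $Z_k\equiv0$ for $1\le k\le K$. Suppose that $Z_1,\dots,Z_{k-1}$ vanish identically. By periodicity,
\[
Y_\xi(\phi_0,\phi_0+2\pi)=Y_\xi(0,\phi_0)^{-1}\,Y_\xi(0,2\pi)\,Y_\xi(0,\phi_0).
\]
Since $Y_\xi(0,\phi_0)=\mathrm{Id}+O(z)$, it follows that $Z_k(\xi,\phi_0)$ does not depend on $\phi_0$. It therefore equals its average over $\phi_0\in[0,2\pi]$.

On the cell $\Lambda_0$ is a quadratic polynomial. So $\Gamma_\xi'(\phi)$ is a linear combination of the functions $e^{ip\phi}e^{iq(M\phi-\xi)}$ with integers $|p|\le4$ and $|q|\le1$. The operator coefficients depend on neither $\phi$ nor $\xi$. Consequently $Z_k$ is such a combination of the functions $e^{ip\phi_0}e^{iq(M\phi_0-\xi)}$ with $|p|\le4k<M$ and $|q|\le k$. Averaging over $\phi_0$ keeps only the terms with $p+qM=0$, and these have $q=0$. Thus $Z_k$ does not depend on $\xi$ either. By \eqref{eq:loops}, $Z_k(0,-\pi)=0$, which completes the induction.

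The first identity in \eqref{eq:loops} now gives \eqref{eq:agree}.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}

We use the methods of Assouad and Le Cam \citep[Chapter 2]{Tsy}. Write $\TV$ for the total variation distance between probability laws.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:ad}]
We allow $m=\infty$, which stands for continuous observation. Take $K=3$ and $J=\lceil C_2\min\{n^{1/3},(nm)^{1/4}\}\rceil$, where $C_2\ge\max\{1,1/c_0\}$ is chosen below. Fix an adaptive scheme. Call a cell \emph{inspected} on a given day if a count is taken in its interior. Let $N_j$ be the number of days on which cell $j$ is inspected. Then $\sum_jN_j\le n\min\{m,J\}$.

Give the manager a larger record. Besides her randomization, it contains for each day the path of $Q$ outside $(6,6.5)$, the values at all cell endpoints, and the whole path on every inspected cell. Let $\PP_\omega$ be the law of this record. Whether a cell is inspected is determined by the record up to its left endpoint, because the next counting time is a function of the earlier counts and the randomization. By the Markov property, the record is therefore generated step by step, and $\omega_j$ enters only in the $n$ steps that cross cell $j$.

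Consider such a step. If the cell is not inspected, its laws under the two signs are within $C\ell^4$ in total variation, by Lemma~\ref{lem:hide}. If it is inspected, their Kullback--Leibler divergence, in either order, is at most that of the two Poisson arrival processes on the cell. By \eqref{eq:bump}, this is at most
\[
\int\frac{(r_+-r_-)^2}{\min\{r_+,r_-\}}\le C\ell^3 .
\]

Let $\omega^j$ be $\omega$ with its $j$th sign reversed. Let $\PP'$ be the law of the record when that sign is reversed only on the days on which cell $j$ is inspected. By the chain rule, $\mathrm{KL}(\PP_\omega\,\|\,\PP')\le C\ell^3\,\E_\omega N_j$. By stepwise coupling, $\TV(\PP',\PP_{\omega^j})\le Cn\ell^4$. The inequalities of Pinsker and Jensen give, for every $\omega$,
\[
\frac1J\sum_j\TV(\PP_\omega,\PP_{\omega^j})\le C\Big(\frac{n\min\{m,J\}}{J^4}\Big)^{1/2}+\frac{Cn}{J^4}\le C\big(C_2^{-3/2}+C_2^{-4}\big).
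\]
Choose $C_2$ so that this is at most $1/2$.

Given an estimator $\hat G$, let $\hat\omega$ minimize $d_W(\hat G,G^*_{\hat\omega})$. The triangle inequality and Lemma~\ref{lem:sep} give $d_W(\hat G,G^*_\omega)\ge c\,\ell^2d_H(\hat\omega,\omega)$. Moreover,
\[
\PP_\omega(\hat\omega_j\ne\omega_j)+\PP_{\omega^j}(\hat\omega_j=\omega_j)\ge1-\TV(\PP_\omega,\PP_{\omega^j}).
\]
So the average of $\E_\omega d_H(\hat\omega,\omega)$ over $\omega$ is at least $J/4$. The maximal risk is thus at least $c\,\ell^2J\ge c/J$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:per}]
Theorem~\ref{thm:ad} gives the term $n^{-1/3}$. If $m>n$, then $1/(mL)\le2(\log m)/m\le Cn^{-1/3}$ and we are done. So assume $m\le n$, which implies $L\ge1/2$.

Fix any $m$ instants and take $J=2m$. At least $m$ cells have no sampling instant in their interior. Let $\omega$ and $\omega'$ differ on exactly $m$ such cells. The values of $Q$ at the sampling instants and the cell endpoints form a Markov chain. Its transition matrices under $\omega$ and $\omega'$ differ only across these cells. By Lemma~\ref{lem:hide}, the laws of the data from $n$ days satisfy
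\[
\TV\le nm\,(C\ell/K)^{K+1}\le n\Big(\frac{C_3}{mK}\Big)^K .
\]
Take $K=\lceil C_4L\rceil$ with $C_4=\max\{C_3,4,1/c_0\}$. For $x=m\log n$ we have $mL=x/\log x\ge\sqrt x$ and $x^L=n$. Hence $(mK/C_3)^K\ge x^{K/2}\ge n^2$, and $\TV\le1/3$. Also $\ell/M\le1/(mK)\le c_0$ and $K\le(C_4+2)L$. By Lemma~\ref{lem:sep}, every estimator has risk at least
\[
\tfrac12\,d_W(G^*_\omega,G^*_{\omega'})\,(1-\TV)\ge\frac{c\,m\ell^2}{M}\ge\frac{c}{mL}
\]
under one of the two equilibria.
\end{proof}

\section{Extensions}\label{sec:ext}

In the model \emph{with early birds}, customers may arrive at any real time and keep their place in line. Service still starts at zero, and $W$ includes the wait for the opening. Let $\cE^{\mathrm{eb}}$ be the class of equilibria that satisfy the first two conditions in \eqref{eq:class} and have all arrivals in $[-T,T]$. Let $\cE^{\mathrm{eb}}_{\exp}$ be the subclass with exponential service. The risks are now defined with the whole distribution $G$ as the target.

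\begin{theorem}\label{thm:eb}
Let $\mathcal C$ be $\cE^{\mathrm{eb}}$ or $\cE^{\mathrm{eb}}_{\exp}$. For all $n\ge3$ and $m\ge2$,
\[
\Rp(\mathcal C)\asymp n^{-1/3}+m^{-1},\qquad \Ra(\mathcal C)\asymp n^{-1/3}+(nm)^{-1/4}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda(t)$ be the expected number of arrivals up to time $t$, and set $b(t)=1$ for $t<0$. An equilibrium now has no atom at any time, since a customer can always arrive just before it. So $w(t)=\Lambda(t)-\int_0^tb$ for all real $t$. The function $b$ is still non-increasing on intervals without arrivals. The proof of Proposition~\ref{prop:eq} therefore applies to $w$ on the real line. It shows that $w$ is convex and non-increasing, that $\vartheta=-w'=b-r$, and that $r$ and $b$ obey the same bounds. Now $\lambda G$ is the image of $r(t)dt$ under $\vartheta$. Conversely, a density $r$ gives an equilibrium for this $G$ whenever $b-r$ is non-increasing and lies in $(0,1)$ for $r(t)dt$-almost every $t$.

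For the upper bounds, use the pair estimator on $[-T,T]$. Take $\hat a=a=0$, and set $\hat b=1$ on cells whose left endpoint is negative. The terms involving $\theta^*$ drop out of Lemma~\ref{lem:plug}. Proposition~\ref{prop:pair} and its two applications hold with the same proofs, with window length $2T$.

For the lower bounds, take $\lambda=1$ and exponential service. Let $\Lambda_0$ have density $(t+2e)/(2e^2)$ on $[-2e,0)$ and no other mass, and note that $2e<T$. Place the cells and perturbations of Section~\ref{sec:family} in $[-1,-1/2]$. Since $\rho<1/(2e^2)$, each $r_\omega$ increases from $0$ to $1/e$ on $[-2e,0)$. So $\vartheta_\omega$ decreases from $1$ to $1-1/e=b(0)$ there. After time zero it equals the non-increasing function $b$. Hence each $\Lambda_\omega$ gives an equilibrium.

The separation bound of Lemma~\ref{lem:sep} holds with the same proof, now with $b_\omega=1$ on the cells. Nobody is served before time zero, so the transition matrix across a cell depends only on the cell's total arrival mass. Thus $P_+=P_-$ exactly. The proof of the lower bound in Theorem~\ref{thm:ad} applies unchanged, and it also gives the term $n^{-1/3}$ for periodic schemes.

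Finally, for a periodic scheme take $J=2m$ and fix $K$ with $1/M\le c_0$. Let $\omega$ and $\omega'$ differ on exactly $m$ cells that have no sampling instant in their interior. The data have the same law under both, while $d_W(G_\omega,G_{\omega'})\ge c/m$.
\end{proof}

Early birds therefore reveal more and hide more. Their types are no longer pooled, but a queue that is not being served keeps no trace of when its members arrived. A fixed finite set of periodic counts then cannot estimate $G$ consistently, whereas two rotating counts a day still give rate $n^{-1/4}$.

Two questions remain open. The first is the exact order of $\Rp(\cE)$ when $m=n^{o(1)}$, where our bounds differ by a factor of order $L$. The second concerns populations that are not Poisson. There an arriving customer and the manager see different queue length distributions, and the identity $\vartheta=b-r$ needs a correction.

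\appendix
\section{Proof of Lemma~\ref{lem:approx}}

All constants here are absolute. Let $F(x)=\int_0^xf$ and $\varphi(x)=\int_x^1\operatorname{sgn}F(y)\,dy$. Then $\varphi$ is $1$-Lipschitz, $|\varphi|\le1$, and $\|F\|_1=\int_0^1f\varphi$.

Jackson's theorem \citep[Chapter 7]{DL} states that a $1$-Lipschitz function on $[0,1]$ is within $C/K$, uniformly, of a polynomial of degree less than $K$. Let $q$ be such a polynomial for $\varphi$, so that $\|q\|_\infty\le C$. Apply Lagrange's formula at the points $j/k$, where $k=K-1$ and $0\le j\le k$. It bounds the sum of the absolute values of the coefficients of $q$ by
\[
\|q\|_\infty\sum_{j=0}^k\frac{(2k)^k}{j!\,(k-j)!}\le C(4e)^k .
\]
Hence, with $C_5\ge1$,
\begin{equation}\label{eq:jack}
\|F\|_1=\int_0^1 f\,(\varphi-q)+\int_0^1 fq\le\frac{C_5}{K}\|f\|_1+C^K\eta .
\end{equation}

Next, every function $U$ on $[0,1]$ with the regularity of $F$ satisfies
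\[
\|U'\|_1+\|U''\|_1+\|U'''\|_1\le C_6\big(\|U\|_1+V(U''')\big),
\]
with $C_6\ge1$. Indeed, subtract from $U$ its cubic Taylor polynomial at $0$. The remainder and its first three derivatives are bounded by $V(U''')$, and all norms on cubic polynomials are equivalent. Apply this inequality to $F$, rescaled, on each of $N$ equal subintervals, and sum. This gives
\[
\frac{\|f\|_1}{N}+\frac{\|f'\|_1}{N^2}+\frac{\|f''\|_1}{N^3}\le C_6\Big(\|F\|_1+\frac{V(f'')}{N^4}\Big).
\]
Take $K_0=\lceil2C_5C_6\rceil$ and $N=\lfloor K/(2C_5C_6)\rfloor\ge1$, and insert \eqref{eq:jack}. The resulting term $C_5C_6\|f\|_1/K$ is at most $\|f\|_1/(2N)$, so it can be absorbed on the left. Multiplying by $N^3$ gives
\[
\|f\|_1+\|f'\|_1+\|f''\|_1\le C\,V(f'')/K+C^K\eta .
\]
The lemma follows because $\|f\|_\infty\le\|f\|_1+\|f'\|_1$. \qed

\end{document}
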